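\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{Statistical and Computational Rates of Convergence for Low Rank Tensor Completion at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a low rank tensor with bounded entries can be estimated from uniformly sampled noisy entries when nothing is assumed about its coherence or its singular values. Consider a $k$th order tensor of side $d$ and bounded rank, with entries bounded by $M$, and $n$ observations at noise level $\sigma$. Up to logarithmic factors, the minimax rate under the $\ell_p$ loss ($0<p\le2$) is $\sigma(d/n)^{1/2}+M(d/n)^{1/p}$, and we give a polynomial-time estimator with rate
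$$\sigma(d^{k/2}/n)^{1/2}+M(d/n+d^k/n^2)^{1/p}.$$
Noise and missing entries therefore have different computational prices. Without noise the mean squared error first falls like $n^{-2}$, and the gap between the two rates closes at $n=d^{k-1}$. For $p=2$ we prove a matching lower bound for all U-statistics of low order, including the dependence on the rank. It rests on a new inequality that holds in any model with independent and identically distributed observations.
\end{abstract}

\section{Introduction}

Let $T\in\R^{d_1\times\cdots\times d_k}$ be an unknown tensor, and write $D=d_1\cdots d_k$ and $d=\max_jd_j$. We observe $n$ independent pairs $(Y_i,\omega_i)$ with
\begin{equation}\label{model}
Y_i=T(\omega_i)+\xi_i,
\end{equation}
where $\omega_i$ is uniform on $\Omega=[d_1]\times\cdots\times[d_k]$. The errors $\xi_i$ are identically distributed, independent of the $\omega_i$, and satisfy $\E e^{x\xi_i}\le e^{x^2\sigma^2/2}$ for all $x$. The case $\sigma=0$ is allowed. Let $\Theta(r,M)$ be the set of tensors whose multilinear ranks are at most $r$ and whose entries lie in $[-M,M]$. It contains every such bounded tensor of CP rank at most $r$. We measure the error of an estimator by
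$$
\cR_p(\hat T)=\sup_{T\in\Theta(r,M)}\big(\E\|\hat T-T\|_p^p\big)^{1/p},\qquad \|A\|_p^p=\frac1D\sum_{\omega}|A(\omega)|^p .
$$
Our question is how small this risk can be made, with and without a limit on computation. The answer involves two quantities,
$$
\nu=\frac{rd+r^k}{n}\qquad\text{and}\qquad\tau=\frac{r\sqrt D}{n}.
$$
The first is the number of parameters per observation. The second compares $n$ with the sample size $\sqrt D$ below which noisy completion is believed to be intractable (Barak and Moitra, 2016). Logarithmic factors are omitted in this section.

For matrices, Koltchinskii, Lounici and Tsybakov (2011) attained the $\ell_2$ rate $(M\vee\sigma)\sqrt\nu$ in polynomial time and proved a lower bound $(M\wedge\sigma)\sqrt\nu$. A full description of the dependence on $M$ and $\sigma$ is listed as an open direction by Liu and Weng (2024).

For $k\ge3$ the picture is much less complete. Montanari and Sun (2018) obtained a relative error $\tau^{1/3}$ from noiseless entries, under further assumptions on $T$. Xia, Yuan and Zhang (2021) asked how far such bounds can be improved by efficient methods, and their paper is our starting point. For $1\le p\le2$ they proved the lower bound $(M\wedge\sigma)\sqrt\nu$, and they attained $(M\vee\sigma)\sqrt\nu$ by power iteration when $T$ is well conditioned and its smallest singular value is large. Without the latter condition their bound has leading term $\kappa(M\vee\sigma)\sqrt\tau$, where $\kappa$ is the condition number. Foster and Risteski (2019) reached the same dependence on $d$ and $n$ for third order tensors with orthogonal incoherent factors. Sharper guarantees, such as those of Cai et al.\ (2022), Tong et al.\ (2022) and Ma and Xia (2024), require incoherence and control of the singular values. None of these results identifies the best rate over $\Theta(r,M)$.

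We show that, for $0<p\le2$, the minimax risk is of order
\begin{equation}\label{stat}
\sigma\sqrt\nu+M\nu^{1/p},
\end{equation}
and that a polynomial-time estimator attains
\begin{equation}\label{comp}
\sigma\sqrt{\nu+\tau}+M(\nu+\tau^2)^{1/p}.
\end{equation}
Both expressions are capped at $M$. For $p=2$ the bound \eqref{comp} holds as written for all ranks. For $p<2$ we lose a factor polynomial in $r$. We also show that, for $p=2$, U-statistics of low order cannot improve on \eqref{comp}.

The main point of \eqref{comp} is that $\tau$ appears squared in the second term. The customary factor $M\vee\sigma$ treats the error caused by missing entries as one more source of noise, but computationally the two are different. For a cubic tensor of bounded rank observed without noise, the mean squared error is
$$
M^2\Big(\frac dn+\frac{d^k}{n^2}\Big)\qquad\text{in place of}\qquad \kappa^2M^2\frac{d^{k/2}}{n}.
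$$
There is thus a second threshold, at $n=d^{k-1}$. Beyond it an efficient estimator is minimax optimal over the whole class, and this remains true for noise levels $\sigma^2\le M^2d^{1-k/2}$. When $\sigma\asymp M$, in contrast, the gap persists up to $n=d^k$. The same two regimes occur in the spectral norm bound of Xia, Yuan and Zhang (2021) for the rescaled tensor of observed entries. For bounded rank that bound gives the error $(M\vee\sigma)(\sqrt\nu+\tau)$ for the best low rank approximation of this tensor, which is NP-hard to compute in general. Our results show that its $M$ part can be attained efficiently, and give evidence that its $\sigma$ part cannot.

The estimator for $p=2$ is simple. It applies the second order spectral method of Xia and Yuan (2019) and Montanari and Sun (2018) to a debiased version of the current estimate, and repeats. Debiasing was developed for inference in these models (Chen et al., 2019; Xia and Yuan, 2021; Ma and Xia, 2024). We use it because the noise in the second order statistic is proportional to the current error. Without noise, one round takes a mean squared error $x$ to about $M\tau\sqrt x$, and the fixed point is $M^2\tau^2$. For $p<2$ a further step locates the remaining error by a convex program and fits it again. As a by-product, we reduce the sample size that Xia, Yuan and Zhang need for well conditioned tensors from $r^{(k-1)/2}\sqrt D+r^{k-1}d$ to $r\sqrt D+rd+r^k$.

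The lower bound belongs to the low degree approach to computational hardness (Schramm and Wein, 2022; Sohn and Wein, 2025), with degree counted in observations as in Brennan et al.\ (2021). To handle noiseless data and arbitrary kernels, we bound the accuracy of every U-statistic by finite differences of the posterior mean. Like all bounds of this kind, ours is evidence of hardness and is not a theorem about every polynomial-time algorithm. We prove it for cubic tensors with $r\le d^{1/(3k)}$.

Our work is also related to matrix completion without incoherence. Kelner et al.\ (2023) recover most rows and columns of any low rank matrix. They fit residuals on fresh samples and treat heavy rows separately, as we do. The idea of obtaining $\ell_1$ bounds from a spectral method adapted to the variances appears in Jain and Orlitsky (2020). The term $\tau^2$ is invisible for square matrices, where $\tau\le\nu$.

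Section 2 describes the estimators and Section 3 collects the bounds on which the analysis rests. The main results are in Section 4 and their proofs in Section 5. Three lemmas are proved in the Appendix.

\section{Methodology}

\subsection{Background and notation}

Throughout, $k\ge2$, $d_j\ge2$, $1\le r\le\min_jd_j$ and $n\le D$. Constants $C,c>0$ depend only on $k$ and $p$, and $x\lesssim y$ means $x\le C(\log D)^Cy$. Running times are for fixed $k$ and $p$, with exact arithmetic and eigendecompositions.

We write $\omega(j)$ for the $j$th coordinate of $\omega$, $\cM_j(A)$ for the mode-$j$ flattening of $A$, and $A\times_{j=1}^kP_j$ for the result of applying $P_j$ to the mode-$j$ fibers for every $j$. The multilinear ranks of $A$ are the ranks of the $\cM_j(A)$. The unnormalized entrywise norm is $\|\cdot\|_{\ell_p}$, and $\|\cdot\|$ is the spectral norm of a matrix. Let $[x]_t$ be the point of $[-t,t]$ nearest to $x$, applied entrywise. A \emph{box} is a product subset of $\Omega$, and a tensor on a box is extended by zero.

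Given nonnegative weights $w(a)$ on at most $d$ indices, sort the indices by decreasing weight and cut the list into groups of sizes $1,2,4,\dots$, the last one possibly incomplete. We call this the \emph{dyadic partition} for $w$. It has at most $h=\lceil\log_2(d+1)\rceil$ groups, and every group $I$ satisfies
\begin{equation}\label{dyadic}
|I|\max_{a\in I}w(a)\le\sum_aw(a).
\end{equation}

The data are split into $J\lesssim1$ \emph{batches}, where $J$ is the number the procedure needs. Their sizes are independent Poisson variables of mean $n/(2J)$. If the sizes add up to more than $n$ we return zero. Within a batch we keep only the first response $Y(\omega)$ at each entry. The batches are then independent, and each contains every entry independently with probability
$$q=1-e^{-n/(2JD)}\ge n/(4JD).$$

\subsection{Estimation via repeated debiasing}

Given a pilot estimate $F$ and a fresh batch $\Omega'$, the tensor
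\begin{equation}\label{debias}
X(\omega)=F(\omega)+q^{-1}\mathbf 1\{\omega\in\Omega'\}\,(Y(\omega)-F(\omega))
\end{equation}
is unbiased for $T$, and its variance is small wherever $F$ is accurate. The pilot need not have low rank, so we are free to truncate it.

\begin{algo}[Repeated debiasing]\label{alg1}
The input is a box $B$, a rank $R$ and a level $t$. Only entries in $B$ are used. Start from $F=0$ and repeat the following $\lceil\log_2D\rceil$ times, each time with four fresh batches.
\begin{enumerate}
\item From the first batch $\Omega_0$ compute, for each mode $j$, the weights
$$\hat e_j(a)=q^{-1}\sum_{\omega\in\Omega_0:\,\omega(j)=a}(Y(\omega)-F(\omega))^2$$
and their dyadic partition.
\item From the other three batches form $X_1,X_2,X_3$ as in \eqref{debias}.
\item For each mode $j$ and group $I$, take the $I\times I$ block of the symmetric part of $\cM_j(X_1)\cM_j(X_2)^\top$. Let $P_{j,I}$ project onto the eigenvectors of its $R\wedge|I|$ largest eigenvalues. Let $P_j$ be block diagonal with blocks $P_{j,I}$.
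\item Set $G=X_3\times_{j=1}^kP_j$ and $F=[G]_t$.
\end{enumerate}
Return the last $G$. Its multilinear ranks are at most $Rh$.
\end{algo}

The partition in Step 1 keeps a few badly fitted slices from inflating the noise in all the others.

\subsection{Localization}

For $p<2$ we must also ensure that the large errors are confined to few entries. The residual $T-G$ has low rank, and we shall see that it lies under a rank one envelope of comparable norm. We learn such an envelope and refit the residual on boxes where the envelope is nearly constant. Put $\bar\sigma=4\sigma\sqrt{\log D}$.

\begin{algo}[Localization]\label{alg2}
The input is an exponent $0<u\le2$ and a tensor $G$ with multilinear ranks at most $R-r$.
\begin{enumerate}
\item With a fresh batch $\Omega_0$, minimize to within a factor of two
$$
\lambda=\max_{\omega\in\Omega_0}\frac{(|Y(\omega)-G(\omega)|-\bar\sigma)_+^u}{\prod_j\pi_j(\omega(j))}\quad\text{subject to}\quad\pi_j(a)\ge\frac1{d_j},\quad\sum_a\pi_j(a)\le2 .
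$$
\item The dyadic partitions for $\pi_1,\dots,\pi_k$ divide $\Omega$ into at most $h^k$ boxes. For each box $B$ put $t_B=(2^k\lambda/|B|)^{1/u}+3\bar\sigma$.
\item On each $B$ run Algorithm \ref{alg1} with rank $R(h+1)$, level $t_B$ and responses $[Y(\omega)-G(\omega)]_{t_B}$. Call the output $G_B$, and return $G+\sum_BG_B$.
\end{enumerate}
\end{algo}

Unless $\lambda$ is identically zero, $\log\lambda$ is a convex Lipschitz function of the variables $\log\pi_j(a)$. Their feasible set is convex and lies between cubes of sides $\log2$ and $\log(2d)$. So Step 1 takes polynomial time by the ellipsoid method.

Let $G_1$ be the output of Algorithm \ref{alg1} with $B=\Omega$, $R=r$ and $t=M$. For $l\ge1$ let $G_{l+1}$ be the output of Algorithm \ref{alg2} on $G_l$ with $u=2/l$. Our estimator for the $\ell_p$ loss is
$$\hat T_p=[G_{\lceil2/p\rceil}]_M .$$
Thus $\hat T_2$ needs no knowledge of $\sigma$, and one localization step serves all $1\le p<2$.

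\section{Preliminary Bounds}

\subsection{Bounding the error of repeated debiasing}

Since Algorithm \ref{alg1} is also applied to truncated residuals, we analyze it in a more general setting. Suppose that all responses are independent, that a response at $\omega\in B$ has mean $A(\omega)$ and differs from it by at most $s$, and that $\|A\|_{\ell_\infty}\le t$. Put $K=2t+s$ and $Z_i=X_i-A$. For a mode $j$ and a set $I$ of indices, let $A_I$ and $Z_{i,I}$ consist of the rows in $I$ of the corresponding flattenings.

\begin{lemma}\label{noise}
Fix a mode and a round, and condition on $F$.

(a) For any fixed $I$ and any fixed matrix $V$ with rows $V_b$, at most $D$ columns and $\|V\|\le1$,
$$\E\|Z_{i,I}V\|^2\lesssim K^2\Big(\frac{d+\|V\|_{\ell_2}^2}{q}+\frac{\max_b\|V_b\|_{\ell_2}^2}{q^2}\Big).$$

(b) With the sum taken over the groups of Step 1,
$$\E\sum_I\|Z_{1,I}Z_{2,I}^\top\|\lesssim\eta(F):=\frac{K\|A-F\|_{\ell_2}}q+\frac{s^2\sqrt D}q+K^2\Big(\frac dq+\frac1{q^2}\Big).$$
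\end{lemma}

In part (b), the factor $\sqrt D$ multiplies only the noise level. This is the source of the improvement. Let $\err_R(A)$ be the sum over $j$ of the squared $\ell_2$ distance from $\cM_j(A)$ to the matrices of rank at most $R$.

\begin{proposition}\label{core}
The output of Algorithm \ref{alg1} satisfies
$$
\E\|G-A\|_{\ell_2}^2\lesssim\err_R(A)+K^2\Big(\frac{Rd+R^k}q+\frac{R^2}{q^2}\Big)+s^2\frac{R\sqrt D}q .
$$
\end{proposition}

\subsection{Envelopes and truncations of low rank tensors}

The first lemma provides the envelope used in Algorithm \ref{alg2}. The second shows that truncating a few entries nearly preserves low rank, however large those entries were. Both use bases of maximal volume, a classical device. Its use in Lemma \ref{trunc} was suggested by the column selection argument of Song, Woodruff and Zhong (2019).

\begin{lemma}\label{envelope}
Let $\Delta$ have multilinear ranks at most $R$, and let $0<u\le2$. There are probability vectors $\pi_j^*$ such that $|\Delta(\omega)|^u\le R^{2k}\|\Delta\|_{\ell_u}^u\prod_j\pi_j^*(\omega(j))$ for all $\omega$.
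\end{lemma}

\begin{lemma}\label{trunc}
Let $\Delta$ and $A$ be tensors on a box that agree outside a set $S$. If $\Delta$ has multilinear ranks at most $R$ and $\|A\|_{\ell_\infty}\le t$, then $\err_{R(h+1)}(A)\le12kR^3t^2|S|$.
\end{lemma}

\subsection{Bounding the accuracy of U-statistics}

Consider any model in which a parameter is drawn from a prior and, given the parameter, $O_1,\dots,O_n$ are independent and identically distributed. A statistic has \emph{order $m$} if it is a sum of square integrable functions of at most $m$ observations each. For a bounded function $\theta$ of the parameter, define
$$
\mu_S=\E[\theta\mid O_i,\ i\in S],\qquad g_l=\sum_{S\subseteq[l]}(-1)^{l-|S|}\mu_S .
$$

\begin{proposition}\label{ustat}
If $4m^2\le n$, every statistic $f$ of order $m$ satisfies
$$(\E f\theta)^2\le2\,\E f^2\sum_{l=0}^m\frac{n^l}{l!}\,\E g_l^2 .$$
\end{proposition}

No noise or smoothness is needed here, and only posteriors given $m$ or fewer observations appear.

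\section{Performance Bounds}

\subsection{General risk bound}

Our first theorem is an oracle inequality for arbitrary bounded tensors.

\begin{theorem}\label{th:l2}
For every tensor $T$ with $\|T\|_{\ell_\infty}\le M$,
$$
\E\|\hat T_2-T\|_2^2\lesssim\min_{A\in\Theta(r,\infty)}\|A-T\|_2^2+\sigma^2(\nu+\tau)+M^2(\nu+\tau^2).
$$
In particular, $\cR_2(\hat T_2)\lesssim\sigma\sqrt{\nu+\tau}+M\sqrt{\nu+\tau^2}$.
\end{theorem}

\begin{theorem}\label{th:lp}
For every fixed $0<p<2$,
$$\cR_p(\hat T_p)\lesssim r^C\big\{\sigma\sqrt{\nu+\tau}+M(\nu+\tau^2)^{1/p}\big\}.$$
\end{theorem}

Small values of $p$ explain the meaning of $\nu+\tau^2$. Let $\sigma=0$ and let $r$ be bounded. By Markov's inequality, for any fixed $a,b>0$, all but an expected fraction $O(D^a(\nu+\tau^2))$ of the entries can be estimated to within $MD^{-b}$.

\subsection{Minimax optimality}

The statistical benchmark can be found by standard tools.

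\begin{theorem}\label{th:minimax}
Let $0<p\le2$ and $\psi_p=M\wedge(\sigma\sqrt\nu+M\nu^{1/p})$. Some estimator has $\cR_p\lesssim\psi_p$. If $\xi_i\sim N(0,\sigma^2)$, every estimator has $\cR_p\ge c\,\psi_p$.
\end{theorem}

Hence $\hat T_2$ is minimax optimal, up to logarithmic factors, whenever $\sigma^2\tau+M^2\tau^2\lesssim(\sigma^2+M^2)\nu$. Outside this range the rate $\psi_2$ can still be attained on tensors that have no small singular values. One further power iteration suffices.

Let $P_j$ be the projections from the last round in the computation of $G_1$. Let the columns of $Q_j$ be an orthonormal basis for the range of $\bigotimes_{j'\ne j}P_{j'}$, and obtain $\tilde Q_j$ by setting to zero the rows of squared norm greater than $qd$. Form $X$ and $X'$ from two fresh batches as in \eqref{debias}, with $F=0$. Let $P_j'$ project onto the leading $r$ left singular vectors of $\cM_j(X)\tilde Q_j$, and put $\check T=X'\times_{j=1}^kP_j'$. Denote by $\Lambda$ the smallest nonzero singular value among the flattenings of $T$.

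\begin{theorem}\label{th:sep}
Let $T\in\Theta(r,M)$ and $\tau\le1$. If
\begin{equation}\label{sep}
r\Lambda^2/D\ge C(\log D)^C\big\{\sigma^2(\nu+\tau)+M^2(\nu+\tau^2)\big\}
\end{equation}
for a large enough $C$, then $\|\check T-T\|_2^2\lesssim(\sigma^2+M^2)\nu$ with probability at least $1-C/\log D$.
\end{theorem}

If $\kappa$ is the ratio of the largest of these singular values to $\Lambda$, then $r\Lambda^2/D\ge\|T\|_2^2/\kappa^2$. When $\kappa$, $M/\|T\|_2$ and $\sigma/M$ are bounded, \eqref{sep} therefore holds once $n$ exceeds $r\sqrt D+rd+r^k$ by a polylogarithmic factor.

\subsection{Computational limits}

Let $k\ge3$, $d_1=\cdots=d_k=d$ and $\xi_i\sim N(0,\sigma^2)$, with $\sigma=0$ allowed. An estimator has order $m$ if each of its entries is a statistic of order $m$ in the pairs $(Y_i,\omega_i)$. Assume $1\le m\le\sqrt n/2$ and put $\tau_m=\tau/m^{k+1}$.

\begin{proposition}\label{hard}
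There is $c_0\in(0,1]$, depending only on $k$, with the following property. Let $r^6\le L\le d$ and $0<\alpha\le M$ satisfy
$$\big(1\wedge\alpha^2/\sigma^2\big)(L/d)^{k/2}\le c_0\tau_m .$$
Then there is a prior on tensors of CP rank at most $r$, equal to $\pm\alpha$ on $[L]^k$ and to zero elsewhere, under which every estimator of order $m$ has $\E\|\hat T-T\|_2^2\ge0.9\,\|T\|_2^2$.
\end{proposition}

The two computational terms in \eqref{comp} come from two choices. One is a signal of amplitude $\sigma\sqrt\tau$ spread over all entries. The other has amplitude $M$ on a fraction $\tau^2$ of them.

\begin{theorem}\label{th:lower}
If $r\le d^{1/(3k)}$, every estimator of order $m$ satisfies
$$\cR_2(\hat T)\ge c\,\Big\{M\wedge\Big(\sigma\sqrt{\nu+\tau_m}+M\sqrt{\nu+\tau_m^2}\Big)\Big\}.$$
\end{theorem}

This matches Theorem \ref{th:l2} when $m$ is polylogarithmic. To gain a power of $d$, the order must itself be a power of $d$.

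The same priors support \eqref{comp} for $p<2$, since under them $\|T\|_p$ is of order $\sigma\sqrt{\tau_m}$ and $M\tau_m^{2/p}$ respectively. An estimator with $\E\|\hat T-T\|_p^p\le\|T\|_p^p/8$ would have $\E\|[\hat T]_\alpha-T\|_2^2\le\|T\|_2^2/2$, which no estimator of order $m$ achieves.

Estimators of low order are a proxy for efficient ones. They do not literally include our algorithms. Nor do they include Gaussian elimination, which completes noiseless rank one tensors with nonzero entries (Stephan and Zhu, 2024; Gomez-Leos and L\'opez, 2024). Our prior is built from a Boolean function $\phi$, of which the proof uses only that it is balanced and has small Fourier coefficients. So it also applies, with a logarithmic loss, to a random $\phi$, which has no evident algebraic structure.

There is also a direct reason to expect that the term $d^k/n^2$ cannot be improved. Let $\sigma=0$, let $r$ be fixed, and let $n\asymp d^a$ with $k/2<a<k-1$. Suppose that a polynomial-time estimator had $\cR_2^2\le d^{-b}M^2D/n^2$ for some $0<b\le1$. Pad a tensor of side $L$ with zeros, where $(L/d)^k\asymp d^{-b/2}D/n^2$. About $L^{k/2}d^{-b/4}$ observations fall on the original tensor, and the mean squared error on it is $O(d^{-b/2}M^2)$. Since $d$ is a power of $L$, this would break the $L^{k/2}$ barrier for all bounded tensors of multilinear ranks at most $r$.

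\section{Proofs}

In the proofs of Theorems \ref{th:l2}, \ref{th:lp} and \ref{th:sep} we may assume that all batches are available and that $|\xi_i|\le\bar\sigma$. Indeed, the batch sizes add up to more than $n$ with probability at most $e^{-n/6}$. Next, $|\xi|>\bar\sigma$ with probability at most $2D^{-8}$, so the mean $b$ of $\xi\mathbf 1\{|\xi|\le\bar\sigma\}$ satisfies $|b|\le\sqrt2\sigma D^{-4}$. If $b\neq0$, replace this truncated variable by $-\bar\sigma\,\mathrm{sgn}(b)$ with probability $|b|/(|b|+\bar\sigma)$. The result is centered and bounded by $\bar\sigma$, and the sample is changed with probability at most $2D^{-3}$. Since $\hat T_p$ is bounded by $M$, the two events add at most $CM^p\nu$ to $\E\|\hat T_p-T\|_p^p$. In Theorem \ref{th:sep} we have $n\ge\sqrt D$, and their probability is at most $C/\log D$.

\subsection{Proof of Proposition \ref{core} and Theorem \ref{th:l2}}

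\paragraph{Error of the subspaces.}
Fix a round, a mode $j$ and a group $I$, and condition on $F$. Let the columns of $V$ be an orthonormal basis for the row space of $A_I$. There are at most $d$ of them. Let $P$ project onto the leading $R\wedge|I|$ left singular vectors of $A_I$, and put
$$
W=P_{j,I}-P,\qquad\hat\gamma=\|A_I-P_{j,I}A_I\|_{\ell_2},\qquad\gamma=\|A_I-PA_I\|_{\ell_2}.
$$
Then $\gamma\le\hat\gamma$ and $\gamma^2\le\err_R(A)$. By the choice of $P_{j,I}$,
\begin{align*}
0&\le\tr\big(W(A_I+Z_{1,I})(A_I+Z_{2,I})^\top\big)\\
&=\gamma^2-\hat\gamma^2+\langle WA_IV,(Z_{1,I}+Z_{2,I})V\rangle+\tr(WZ_{1,I}Z_{2,I}^\top).
\end{align*}
The rank and the nuclear norm of $W$ are at most $2R$, and $\|WA_I\|_{\ell_2}\le2\hat\gamma$. So the inner product is at most $2\hat\gamma\sqrt{2R}\,\|(Z_{1,I}+Z_{2,I})V\|$, and it follows that
$$
\hat\gamma^2\le2\gamma^2+8R\|(Z_{1,I}+Z_{2,I})V\|^2+4R\|Z_{1,I}Z_{2,I}^\top\|.
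$$
The groups are independent of $Z_1$ and $Z_2$. Summing over them and using Lemma \ref{noise},
$$\E\|\cM_j(A)-P_j\cM_j(A)\|_{\ell_2}^2\lesssim\err_R(A)+R\,\eta(F).$$

\paragraph{The recursion.}
The projections acting on different modes commute, so
\begin{equation}\label{pyth}
\|G-A\|_{\ell_2}^2\le\sum_j\|\cM_j(A)-P_j\cM_j(A)\|_{\ell_2}^2+\|Z_3\times_{j=1}^kP_j\|_{\ell_2}^2 .
\end{equation}
The entries of $Z_3$ are independent and centered, with variance at most $K^2/q$, and they are independent of the $P_j$. The last term therefore has mean at most $(Rh)^kK^2/q$.

Let $x_i$ be the mean of $\|G-A\|_{\ell_2}^2$ after round $i$, with $x_0=\|A\|_{\ell_2}^2\le t^2D$. Let $\Phi$ be the right side of the bound in Proposition \ref{core}. Truncation does not increase the error, so Jensen's inequality gives $x_{i+1}\le C_D(\Phi+RK\sqrt{x_i}/q)$ with $C_D\lesssim1$. Since $R^2K^2/q^2\le\Phi$,
$$x_{i+1}\le x_i/2+(C_D+C_D^2)\Phi .$$
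As $t^2\le\Phi$, we get $x_i\lesssim\Phi$ for all $i\ge\log_2D-1$. This proves the proposition.

Theorem \ref{th:l2} is trivial if $\tau>1$. Otherwise take $A=T$, $R=r$, $t=M$ and $s=\bar\sigma$, divide by $D$, and use $1/q\lesssim D/n$ and $\tau^2\le\tau$. \qed

\subsection{Proof of Theorem \ref{th:lp}}

Write $\eps=\nu+\tau^2$ and $\delta=\nu+\tau$. We may assume $\eps\le1$, and then $\eps\le\delta$. Each call of Algorithm \ref{alg2} multiplies the rank bound by a polylogarithmic factor, so $R\lesssim r$ throughout.

\paragraph{One localization step.}
Condition on the input $G$ and put $\Delta=T-G$. We have $(|Y-G|-\bar\sigma)_+\le|\Delta|$. By Lemma \ref{envelope}, the feasible point $\pi_j=\pi_j^*+1/d_j$ shows that $\lambda\le2R^{2k}\|\Delta\|_{\ell_u}^u$. With $v_B=|B|/D$, this gives
\begin{equation}\label{level}
t_B\le CR^C\,v_B^{-1/u}\|\Delta\|_u+3\bar\sigma .
\end{equation}
We label the boxes by the positions of their groups, so that the $v_B$ are not random.

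Let $S_B=\{\omega\in B:|\Delta(\omega)|>t_B-\bar\sigma\}$ and $S=\bigcup_BS_B$. By \eqref{dyadic}, $\prod_j\pi_j(\omega(j))\le2^k/|B|$ on $B$. Hence $S_B$ contains no point of $\Omega_0$. As $B$ ranges over all boxes and $x$ over the reals, there are at most $2^{kd}D$ nonempty sets of the form $\{\omega\in B:|\Delta(\omega)|>x\}$. A set of size $y$ misses $\Omega_0$ with probability at most $e^{-qy}$. A union bound now gives
\begin{equation}\label{except}
\E|S|/D\lesssim d/(qD)\lesssim\eps .
\end{equation}

Given $\Omega_0$, let $A_B$ be the mean of the truncated responses on $B$. It is bounded by $t_B$, and the responses differ from it by at most $2\bar\sigma$. Outside $S_B$ no truncation occurs, so $A_B=\Delta$ there. On $S_B$ we have $|A_B-\Delta|\le|\Delta|$, because $t_B\ge\bar\sigma$. Proposition \ref{core} and Lemma \ref{trunc} yield
$$\E\big[\|G_B-A_B\|_2^2\,\big|\,\text{first batch}\big]\lesssim r^C\,t_B^2\big(|S_B|/D+\eps\big)+\sigma^2\tau .$$
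Together with \eqref{level} and \eqref{except},
\begin{equation}\label{box}
\E\|G_B-A_B\|_2^2\lesssim r^C\big(\eps\,v_B^{-2/u}\|\Delta\|_u^2+\sigma^2\delta\big).
\end{equation}

\paragraph{Induction.}
We claim that for each $l\le\lceil2/p\rceil$,
\begin{equation}\label{induct}
\E\|G_l-T\|_{2/l}^2\lesssim r^C(M^2\eps^l+\sigma^2\delta).
\end{equation}
For $l=1$ this follows from Proposition \ref{core}. For the next step let $u=2/l$ and $u'=2/(l+1)$, so that $1/u'=1/u+1/2$. We have
$$G_{l+1}-T=\sum_B(G_B-A_B)+\sum_B(A_B-\Delta)\mathbf 1_{S_B}.$$
The number of terms is polylogarithmic. The quasi-triangle inequality and H\"older's inequality give
$$\|G_{l+1}-T\|_{u'}\lesssim\sum_Bv_B^{1/u}\|G_B-A_B\|_2+(|S|/D)^{1/2}\|\Delta\|_u .$$
By \eqref{except} and \eqref{box}, the mean square of the right side is $\lesssim r^C(\eps\,\E\|\Delta\|_u^2+\sigma^2\delta)$. This proves \eqref{induct}.

\paragraph{The last step.}
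Let $l=\lceil2/p\rceil-1\ge1$, so that $l<2/p\le l+1$, and consider the step that produces $G_{l+1}$. Since $\hat T_p$ and $T$ are bounded by $M$,
$$
\|\hat T_p-T\|_p^p\le(2M)^p\big(|S|/D+h^k\eps\big)+\sum_{B:\,v_B>\eps}\|G_B-A_B\|_p^p .
$$
The first term has mean $\lesssim M^p\eps$. If $v_B>\eps$, then H\"older's inequality, \eqref{box} and \eqref{induct} give
\begin{align*}
\E\|G_B-A_B\|_p^2&\le v_B^{2/p-1}\,\E\|G_B-A_B\|_2^2\\
&\lesssim r^C\big\{\eps\,v_B^{2/p-1-l}(M^2\eps^l+\sigma^2\delta)+\sigma^2\delta\big\}\lesssim r^C(M^2\eps^{2/p}+\sigma^2\delta),
\end{align*}
because $\eps\,v_B^{2/p-1-l}\le\eps^{2/p-l}\le1$. Jensen's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{th:minimax}}

\paragraph{Upper bound.}
Let $\epsilon=MD^{-1/p}$. A tensor in $\Theta(r,M)$ has a Tucker decomposition with orthonormal factors and a core of norm at most $M\sqrt D$. Rounding these parameters shows that $\Theta(r,M)$ contains an $\epsilon$-net $\mathcal N$ in $\ell_\infty$ with $H:=\log(2|\mathcal N|)\lesssim rd+r^k$.

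Let $\hat T$ be the least squares estimator over $\mathcal N$, and let $A_0\in\mathcal N$ be within $\epsilon$ of $T$. Write $\langle\cdot,\cdot\rangle_{(n)}$ and $\|\cdot\|_{(n)}$ for the empirical inner product and norm. Then
$$
\|\hat T-T\|_{(n)}^2\le\epsilon^2+2\zeta\big(\|\hat T-T\|_{(n)}+\epsilon\big),\qquad\zeta=\max_{A\in\mathcal N}\frac{|\langle\xi,A-A_0\rangle_{(n)}|}{\|A-A_0\|_{(n)}},
$$
with $0/0=0$. The subgaussian maximal inequality gives $\E\zeta^2\le C\sigma^2H/n$, so $\E\|\hat T-T\|_{(n)}^2\lesssim\epsilon^2+\sigma^2\nu$.

The variables $|A(\omega_i)-T(\omega_i)|^p$ lie in $[0,(2M)^p]$. By Chernoff's lower tail bound and a union bound,
$$\E\max_{A\in\mathcal N}\Big(\|A-T\|_p^p-\frac2n\sum_i|A(\omega_i)-T(\omega_i)|^p\Big)\le CM^pH/n .$$
As $p\le2$ and $\epsilon^p\le M^p\nu$, we conclude that $\E\|\hat T-T\|_p^p\lesssim(\sigma^2\nu)^{p/2}+M^p\nu$. The error is also at most $2M$.

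\paragraph{Lower bound.}
Assume $d_1=d$, and let $N$ be either $r^k$ or $rd$. For any $x\in[1,D/N]$ there are $N$ disjoint boxes of a common size in $[2^{-k}x,x]$ such that every tensor constant on each of them, and zero elsewhere, has multilinear ranks at most $r$. For $N=r^k$, take $r$ disjoint intervals of equal length in each mode and form their products. For $N=rd$, take the boxes $\{a\}\times I_i\times J_3\times\cdots\times J_k$, where $a\in[d]$ and $I_1,\dots,I_r$ are disjoint.

Put independent signs times $\alpha\le M$ on the boxes. If changing one sign moves the law of the data by at most $3/4$ in total variation, Assouad's argument gives $\cR_p^p\ge c\,\alpha^pNx/D$. We use two choices. For $x=D/N$ and $\alpha=M\wedge\frac12\sigma\sqrt{N/n}$, the Kullback--Leibler divergence is at most $1/2$. For $x=D/(n\vee N\vee2)$ and $\alpha=M$, a given box is unobserved with probability at least $1/4$. They give $\cR_p\ge c(M\wedge\sigma\sqrt{N/n})$ and $\cR_p\ge cM(1\wedge N/n)^{1/p}$ respectively. \qed

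\subsection{Proof of Theorem \ref{th:sep}}

Let $\psi=\sigma^2(\nu+\tau)+M^2(\nu+\tau^2)$ and $K=2M+\bar\sigma$.

\paragraph{Spectral error of the subspaces.}
Consider the last round of Algorithm \ref{alg1}, in the notation of Section 5.1 with $A=T$. Put $H=\frac12(Z_{1,I}+Z_{2,I})VV^\top$. The matrix in Step 3 equals
$$(A_I+H)(A_I+H)^\top+\Gamma,\qquad\text{where}\quad\|\Gamma\|\le\|Z_{1,I}Z_{2,I}^\top\|+\|H\|^2 .$$
Since $A_I+H$ has rank at most $r$, all eigenvalues after the $r$th are at most $\|\Gamma\|$. Thus $\|x^\top(A_I+H)\|_{\ell_2}^2\le2\|\Gamma\|$ for unit vectors $x$ in the kernel of $P_{j,I}$, and
$$\|A_I-P_{j,I}A_I\|^2\le4\|\Gamma\|+2\|H\|^2 .$$
The pilot in this round has $\E\|T-F\|_{\ell_2}^2\lesssim D\psi$, and also $r^2K^2/q^2\lesssim D\psi$. Hence $\E\eta(F)\lesssim D\psi/r$. Summing over groups and using Lemma \ref{noise}, we get $\E\|\cM_j(T)-P_j\cM_j(T)\|^2\lesssim D\psi/r$.

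By \eqref{sep} and Markov's inequality, with probability at least $1-1/\log D$ these squared norms are at most $\Lambda^2/2$ for all $j$. On this event $U_j^\top P_jU_j$ has all eigenvalues at least $1/2$, where $U_j$ is an orthonormal basis for the column space of $\cM_j(T)$. Taking Kronecker products,
\begin{equation}\label{capture}
\|Q_j^\top y\|_{\ell_2}^2\ge2^{1-k}\|y\|_{\ell_2}^2\quad\text{for all $y$ in the row space of }\cM_j(T).
\end{equation}

\paragraph{The power iteration.}
Write $\cM_j(X)\tilde Q_j=\cM_j(T)Q_j+N_j$. At most $(rh)^{k-1}/(qd)$ rows of $Q_j$ were set to zero, so $\|\cM_j(T)(\tilde Q_j-Q_j)\|^2\le M^2(rh)^{k-1}/q$. Lemma \ref{noise}(a) with $V=\tilde Q_j$ then gives $\E\|N_j\|^2\lesssim K^2(d+r^{k-1})/q$.

The matrix $E_j=\cM_j(T)-P_j'\cM_j(T)$ has rank at most $r$, and $\|E_jQ_j\|\le2\|N_j\|$ by Weyl's inequality. By \eqref{capture}, $\|E_j\|_{\ell_2}^2\le2^{k+1}r\|N_j\|^2$. Applying \eqref{pyth} to $\check T$, the conditional mean of $\|\check T-T\|_{\ell_2}^2$ is $\lesssim K^2(rd+r^k)/q$. Markov's inequality completes the proof. \qed

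\subsection{Proof of Proposition \ref{ustat}}

Averaging $f$ over permutations of the observations preserves $\E f\theta$ and does not increase $\E f^2$. So we may assume that $f=\binom nm^{-1}\sum_{|S|=m}\varphi(O_S)$ with a symmetric kernel $\varphi$. Let $\varphi_l$ be the conditional mean of $\varphi(O_1,\dots,O_m)$ given $O_1,\dots,O_l$ \emph{and the parameter}, and let $\zeta_l=\E\varphi_l^2$.

By M\"obius inversion, $\mu_{[m]}=\sum_{S\subseteq[m]}g_{|S|}(O_S)$. Therefore
$$
|\E f\theta|=|\E\varphi(O_{[m]})\mu_{[m]}|=\Big|\sum_{l=0}^m\binom ml\E\varphi_lg_l\Big|\le\sum_{l=0}^m\binom ml\sqrt{\zeta_l\,\E g_l^2}.
$$
On the other hand, $\E\varphi(O_S)\varphi(O_{S'})=\zeta_{|S\cap S'|}$. Counting pairs as in Hoeffding (1948),
$$
\E f^2=\sum_{l=0}^m\binom ml\binom{n-m}{m-l}\binom nm^{-1}\zeta_l\ge\Big(1-\frac{2m}n\Big)^m\sum_{l=0}^m\binom ml^2\frac{l!}{n^l}\,\zeta_l .
$$
The factor in front is at least $1/2$. The Cauchy--Schwarz inequality finishes the proof. \qed

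\subsection{Proof of Proposition \ref{hard} and Theorem \ref{th:lower}}

\paragraph{The prior.}
Let $\rho=4^w$ be the largest power of four not exceeding $r$. On $\mathbb F_2\times\mathbb F_2^w\times\mathbb F_2^w$ define $\phi(x_0,x',x'')=(-1)^{x_0+\langle x',x''\rangle}$. It has mean zero and exactly $\rho$ nonzero Fourier coefficients, each of modulus $\rho^{-1/2}$. Give each \emph{vertex} $(j,a)\in[k]\times[L]$ an independent uniform label $x_{j,a}$ in this group, and set
$$T(\omega)=\alpha\,\phi\big(x_{1,\omega(1)}+\cdots+x_{k,\omega(k)}\big),\qquad\omega\in[L]^k .$$
Each character contributes a rank one tensor, so the CP rank is at most $\rho$.

Fix $\omega_0\in[L]^k$, and write $\theta_i=T(\omega_i)/\alpha$ and $\theta=\theta_0$. We shall prove that
\begin{equation}\label{goal}
\sum_{l=1}^m\frac{n^l}{l!}\E g_l^2\le\frac1{20}.
\end{equation}
Since $g_0=0$, Proposition \ref{ustat} then gives $(\E f\theta)^2\le\E f^2/10$. Hence $\E(f-\theta)^2\ge0.9$ for all $f$ of order $m$, and summing over $\omega_0$ proves Proposition \ref{hard}.

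\paragraph{Designs that contribute.}
Fix $\omega_1,\dots,\omega_l$. We have $g_l=0$ whenever some $i\in[l]$ satisfies $\mu_S=\mu_{S\setminus\{i\}}$ for all $S$. This is the case if some $\omega_i$ lies outside $[L]^k$. Otherwise view $\omega_0,\dots,\omega_l$ as the edges of a hypergraph on the vertices they touch, with repetitions allowed. If an edge has a vertex of degree one, its sign is independent of all the other signs. Signs in different components are also independent. So $g_l=0$ unless the hypergraph is connected and all degrees are at least two, which we now assume.

Put $y_i=\tanh(\alpha Y_i/\sigma^2)$, or $y_i=Y_i/\alpha$ if $\sigma=0$. The likelihood of $\theta_i$ is proportional to $1+y_i\theta_i$. Thus
$$\mu_S=\frac{\E_x\big[\theta_0\prod_{i\in S}(1+y_i\theta_i)\big]}{\E_x\prod_{i\in S}(1+y_i\theta_i)},$$
where $\E_x$ averages over the labels with the $y_i$ held fixed. The denominators are almost surely positive. The variables $|y_i|$ are independent, and $|\tanh z|\le1\wedge|z|$ gives $\E y_i^2\le2\gamma$, where $\gamma=1\wedge\alpha^2/\sigma^2$.

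\paragraph{Blocks.}
Call a vertex \emph{heavy} if its degree is at least three. Join two edges if they share a vertex of degree two, and call the resulting classes of $\{0,\dots,l\}$ \emph{blocks}. Let $N$ be their number and $B_0$ the block containing $0$. Given the heavy labels, the signs in different blocks are independent.

A nonempty proper subset of a block contains exactly one of the two edges at some vertex of degree two. So the product of its signs has conditional mean zero. Let $\epsilon_B$ be the conditional mean of $\prod_{i\in B}\theta_i$ for a whole block $B$. In its Fourier expansion, each vertex of degree two forces its two edges to carry the same character. Therefore
\begin{equation}\label{bias}
|\epsilon_B|\le\sum_\chi|\hat\phi(\chi)|^{|B|}=\rho^{1-|B|/2}.
\end{equation}

Write $y^B=\prod_{i\in B\setminus\{0\}}y_i$. For a vector $z$ indexed by the blocks other than $B_0$, define
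$$\Psi(z)=\frac{\E_x\big[\epsilon_{B_0}\prod_{B\ne B_0}(1+z_By^B\epsilon_B)\big]}{\E_x\prod_{B\ne B_0}(1+z_By^B\epsilon_B)}.$$
We have shown that $\mu_S=0$ unless $S\supseteq B_0\setminus\{0\}$, in which case $\mu_S=y^{B_0}\Psi(z)$ with $z_B=\mathbf 1\{B\subseteq S\}$. It follows that
$$g_l=y^{B_0}\sum_{z\in\{0,1\}^{N-1}}(-1)^{N-1-|z|}\Psi(z).$$

\paragraph{Bounding $g_l$.}
Let $a_B=|y^B|\rho^{1-|B|/2}$. We may assume that all $a_B>0$, since otherwise $g_l=0$. Call a block $B\ne B_0$ \emph{weak} if $a_B\le1/(8l)$. Fix $z_B\in\{0,1\}$ for the blocks that are not weak. Their factors are nonnegative, so they merely change the probability measure on the labels.

For the weak blocks let $z_B$ be complex, with $|z_B|\le\varrho_B:=1/(4la_B)$, and note that $\varrho_B\ge2$. By \eqref{bias}, the product of the weak factors differs from one by at most $e^{1/4}-1<1/3$. So $\Psi$ is analytic on this polydisc and bounded there by $2\rho^{1-|B_0|/2}$.

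The alternating sum over the weak variables is the sum of the Taylor coefficients of the monomials that contain every weak variable. By Cauchy's estimates it is at most
$$2\rho^{1-|B_0|/2}\prod_{B\text{ weak}}\ \sum_{i\ge1}\varrho_B^{-i}\le2\rho^{1-|B_0|/2}\prod_{B\text{ weak}}8la_B .$$
Summing over each remaining variable costs a factor $2\le16la_B$. As $N-1\le l$,
\begin{equation}\label{gl}
|g_l|\le2(16l)^l\,\rho^{N-(l+1)/2}\prod_{i=1}^l|y_i| .
\end{equation}

\paragraph{Counting designs.}
Let $v$ be the number of vertices, and let $e=k(l+1)-2v$, which is the sum over vertices of the degree minus two. Suppose $N>1$. By connectedness, each block has an incidence with a heavy vertex. In each mode, the number of such incidences has the parity of $|B|$. So each block has at least two. The degrees of the heavy vertices add up to at most $3e$, and hence $2N\le3e$. Whether or not $N>1$, the assumption $L\ge r^6$ now gives $\rho^{2(N-1)}\le L^{e/2}$.

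There are at most $(2l)^{kl}$ patterns of equalities among the coordinates of $\omega_0,\dots,\omega_l$. A given pattern occurs inside $[L]^k$ with probability at most $L^{v-k}/D^l=L^{k(l-1)/2-e/2}/D^l$. By \eqref{gl},
$$\E g_l^2\le4(2l)^{kl}(16l)^{2l}\Big(\frac{2\gamma}D\Big)^l\Big(\frac{L^{k/2}}\rho\Big)^{l-1}.$$
Since $r/4<\rho\le L^{k/2}$ and $l!\ge(l/3)^l$, we obtain for $l\le m$
$$\frac{n^l}{l!}\E g_l^2\le4\Big(\frac{C\gamma(L/d)^{k/2}}{\tau_m}\Big)^l\le4(Cc_0)^l .$$
This gives \eqref{goal} when $c_0$ is small, and Proposition \ref{hard} is proved.

\paragraph{Putting them together.}
If $\sigma>0$, the choice $L=d$ and $\alpha=M\wedge\sigma\sqrt{c_0\tau_m}$ gives $\cR_2\ge c(M\wedge\sigma\sqrt{\tau_m})$.

Next let $x=1\wedge c_0\tau_m$. If $x\ge d^{1-k/2}$, then $L=\lfloor dx^{2/k}\rfloor\ge\lfloor d^{2/k}\rfloor\ge r^6$, and the choice $\alpha=M$ gives $\cR_2\ge cMx$. If $x<d^{1-k/2}$, then $x^2\le\tau d^{1-k/2}\le\nu$, and the same bound follows from Theorem \ref{th:minimax}. That theorem also supplies the terms in $\nu$, which proves Theorem \ref{th:lower}. \qed

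\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}.

Cai, C., Li, G., Poor, H. V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. \emph{Oper. Res.} 70.

Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. \emph{Proc. Natl. Acad. Sci.} 116.

Foster, D. J. and Risteski, A. (2019). Sum-of-squares meets square loss: fast rates for agnostic tensor completion. \emph{COLT}.

Gomez-Leos, A. and L\'opez, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.

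Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. \emph{NeurIPS}.

Kelner, J., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time. \emph{FOCS}.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39.

Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.

Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{STOC}.

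Song, Z., Woodruff, D. P. and Zhong, P. (2019). Towards a zero-one law for column subset selection. \emph{NeurIPS}.

Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. \emph{COLT}.

Tong, T., Ma, C., Prater-Bennette, A., Tripp, E. and Chi, Y. (2022). Scaling and scalability: provable nonconvex low-rank tensor estimation from incomplete measurements. \emph{J. Mach. Learn. Res.} 23.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.

Xia, D. and Yuan, M. (2019). On polynomial time methods for exact low-rank tensor completion. \emph{Found. Comput. Math.} 19.

Xia, D. and Yuan, M. (2021). Statistical inferences of linear forms for noisy matrix completion. \emph{J. R. Stat. Soc. B} 83.

Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Ann. Statist.} 49. arXiv:1711.04934.
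\endgroup

\appendix

\section{A Matrix Moment Inequality}

We use the following consequence of the main theorem of Tropp (2016). If the $S_i$ are independent centered random $m_1\times m_2$ matrices, then
\begin{equation}\label{tropp}
\E\Big\|\sum_iS_i\Big\|^2\le C\log^2(m_1+m_2)\Big(\Big\|\sum_i\E S_iS_i^\top\Big\|+\Big\|\sum_i\E S_i^\top S_i\Big\|+\E\max_i\|S_i\|^2\Big).
\end{equation}

\section{Proof of Lemma \ref{noise}}

Let $\Delta=\cM_j(A-F)$, with rows indexed by $a$ and columns by $b$. The entries $z_{ab}$ of $\cM_j(Z_i)$ are independent and centered, and
$$|z_{ab}|\le2K/q,\qquad\E z_{ab}^2\le v_{ab}:=(\Delta_{ab}^2+s^2)/q\le K^2/q .$$

\paragraph{Part (a).}
The matrix $Z_{i,I}V$ is a sum of independent terms, each with the single nonzero row $z_{ab}V_b$. The three quantities on the right of \eqref{tropp} are at most $K^2\|V\|_{\ell_2}^2/q$, $K^2d/q$ and $4K^2\max_b\|V_b\|_{\ell_2}^2/q^2$.

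\paragraph{Part (b).}
Let $e(a)=\sum_b\Delta_{ab}^2$. The weight $\hat e_j(a)$ is a sum of independent terms in $[0,K^2/q]$, and its mean is at least $e(a)$. By Chernoff's bound, with probability at least $1-D^{-2}$,
$$e(a)\le2\hat e_j(a)+24K^2\log D/q\quad\text{for all }a.$$
Also $\E\sum_a\hat e_j(a)\le\|\Delta\|_{\ell_2}^2+s^2D$. We use \eqref{dyadic} on this event and the bound $d\|\Delta\|_{\ell_2}^2$ on its complement to obtain
\begin{equation}\label{rows}
\E\max_I\Big(|I|\max_{a\in I}e(a)\Big)\lesssim\|\Delta\|_{\ell_2}^2+s^2D+K^2d/q .
\end{equation}

Now condition on the groups. Write $Z_{1,I}Z_{2,I}^\top=\sum_bz_b{z_b'}^\top$, where $z_b$ and $z_b'$ are the columns of the two factors. The terms are independent and centered. Both variance terms in \eqref{tropp} are norms of diagonal matrices, and are at most
$$
\max_{a\in I}\sum_bv_{ab}\sum_{a'\in I}v_{a'b}\le q^{-2}\Big(K^2\|\Delta\|_{\ell_2}^2+s^2|I|\max_{a\in I}e(a)+s^4D\Big).
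$$
Each $\|z_b\|_{\ell_2}^2$ is a sum of independent terms in $[0,4K^2/q^2]$ with total mean at most $K^2d/q$. Chernoff's bound gives $\E\max_b\|z_b\|_{\ell_2}^2\lesssim K^2(d/q+1/q^2)$. By independence, $\E\max_b\|z_b{z_b'}^\top\|^2$ is at most the square of the left side.

Apply \eqref{tropp}, average over the groups with \eqref{rows}, and take square roots. For each of the at most $h$ groups,
$$\E\|Z_{1,I}Z_{2,I}^\top\|\lesssim\eta(F)+q^{-1}sK\sqrt{d/q}.$$
The last term is at most $K^2(d/q+1/q^2)\le\eta(F)$. \qed

\section{Proof of Lemmas \ref{envelope} and \ref{trunc}}

If a compact set spans a space of dimension $R'$, choose $R'$ of its elements whose determinant in that space has maximal modulus. By Cramer's rule, every element of the set is a combination of them with coefficients in $[-1,1]$.

\paragraph{Lemma \ref{envelope}.}
We may assume $\Delta\ne0$. Apply this fact to the unit $\ell_u$ sphere in the column space of $\cM_j(\Delta)$, obtaining $x_1,\dots,x_{R'}$ with $R'\le R$. Let $\pi_j^*(a)=\frac1{R'}\sum_i|x_i(a)|^u$. Every $x$ in the column space satisfies
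$$|x(a)|^u\le\|x\|_{\ell_u}^u\Big(\sum_i|x_i(a)|\Big)^u\le R^2\pi_j^*(a)\,\|x\|_{\ell_u}^u .$$
Apply this to the fibers of $\Delta$ in modes $1,\dots,k$ in turn. \qed

\paragraph{Lemma \ref{trunc}.}
Fix a mode. Let $\Delta_b$ and $A_b$ be the columns of the flattenings, and let $s_b$ be the number of points of $S$ in column $b$. Divide the columns into at most $h+1$ classes, according to whether $s_b=0$ or $2^i\le s_b<2^{i+1}$. In each class choose at most $R$ columns $b_i$ such that every column of the class satisfies $\Delta_b=\sum_ic_{bi}\Delta_{b_i}$ with $|c_{bi}|\le1$.

The matrix with columns $\tilde A_b=\sum_ic_{bi}A_{b_i}$ has rank at most $R(h+1)$. The vector $A_b-\tilde A_b$ vanishes in every row where neither column $b$ nor any column $b_i$ meets $S$. So it has at most $(2R+1)s_b$ nonzero entries, each of modulus at most $(R+1)t$. Summing over columns and modes gives the bound $k(2R+1)(R+1)^2t^2|S|\le12kR^3t^2|S|$. \qed

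\end{document}
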